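# A Short Proof of the Unified Bounds for Resource Allocation and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main guarantees of Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber. For throughput maximization with a resource of fixed size, we prove their general bound and its consequences: 1/2 for machine scheduling and 1/5 for bandwidth allocation. The running time is $O(n\log n)$ for $n$ listed intervals. For $n$ time windows it is $O(n^2/\varepsilon)$, and the guarantees are multiplied by $1-\varepsilon$. For loss minimization, with one interval per activity and a resource that may vary over time, we prove the factor 4. The charging rules are essentially the known ones. The simplification is that one procedure and one identity replace the recursion, the Local Ratio Theorem, the splitting of windows, and the separate analysis of profit truncation.

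**Keywords:** resource allocation, scheduling, time windows, approximation algorithms.

## 1 Introduction

Suppose that several activities share a resource of limited size. Each activity can be carried out in a number of ways, and each way occupies part of the resource for an interval of time and earns a profit. We must choose at most one way per activity without ever overloading the resource. We may wish to maximize the profit earned or to minimize the profit forgone. Both problems contain the knapsack problem.

Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber [1] gave constant-factor approximations for both objectives. We collect their guarantees, including the running times, as Theorem 2.1, and prove it without using any outside result. Their further results on caching, storage allocation and rings are obtained from these guarantees by reductions that we do not revisit.

### 1.1 Previous Work and Our Contribution

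The proofs in [1] use the local ratio technique of Bar-Yehuda and Even [4], which is surveyed in [3]. It is known that such proofs can be unrolled into two-phase primal-dual arguments; see [5] and Section 5 of [1]. Our proof has this two-phase form, although it involves no linear program.

**Throughput maximization.** Berman and DasGupta [6] independently found a two-phase algorithm for machine scheduling. The analysis closest to ours is Lemma 3.1 of Chakaravarthy, Roy and Sabharwal [7], which they trace to Panconesi and Sozio. It is stated for unit widths and finitely many instances. It bounds the optimum by scaling a nearly feasible dual solution, and bounds the output by counting conflicting predecessors and successors. We obtain both bounds from the same identity, for arbitrary widths. Our rates are a slight variant of those in [1], and the division into narrow and wide instances is also from [1].

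**Time windows and running times.** This is the longest part of the original proof, and the main saving is here. To handle windows, [1] defines an exact algorithm that splits windows and is only shown to halt. It then defines a truncating algorithm, counts the windows created, and shows that the truncating algorithm imitates the exact one on a perturbed input. A separate sweep-line construction gives the $O(n\log n)$ bound for listed intervals.

We keep the idea of ignoring an instance once all but an $\varepsilon$ fraction of its profit is accounted for [1, 6, 7]. However, we never split a window or compare two executions. The approximation proof is the same for both kinds of input, and a single prefix-sum test (Lemma 3.2) gives both running times.

**Loss minimization.** The rates are those of [1]. In place of its analysis of unstable time instants, we use the nearest-witness argument that Cheung, Mestre, Shmoys and Verschae [8, Lemma 5] gave for a more general scheduling problem. In the present setting it takes only a few lines.

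**Limits of the claim.** We know of no shorter complete proof of Theorem 2.1 as a whole. We have not, however, found a different idea behind the constants. For the ratio on listed intervals alone, and for the factor 4 alone, our arguments are streamlined forms of the known ones, and we do not claim that they are conceptually simpler.

## 2 Preliminaries

An *activity* is a set of *instances*. An instance $I$ belongs to one activity $\mathcal A(I)$. It has a nonempty time interval $[s(I),e(I))$, a *width* $w(I)>0$ and a *profit* $p(I)\ge 0$. A *schedule* is a finite set $X$ of instances. We write $f(X)=\sum_{I\in X}f(I)$ for any function $f$ on instances, and $w_t(X)$ for the total width of the members of $X$ that contain time $t$. The schedule is *feasible* if it has at most one instance of each activity and $w_t(X)\le W(t)$ for all $t$, where $W(t)$ is the size of the resource.

In **throughput maximization**, $W\equiv1$, all widths are at most 1, and we maximize $p(X)$. A *discrete* input lists $n$ instances. A *continuous* input lists $n$ *windows*. A window $T$ is a bounded interval of start-times that includes its left endpoint $s(T)$. It supplies one instance for each of these start-times, all with the same length, width $w(T)$, profit $p(T)$ and activity $\mathcal A(T)$. We regard a listed instance as a one-point window.

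Call $\beta\ge0$ a *blocking width* if, for all feasible $X$, all instances $I$ and all times $t$,
$$w_t(X)+w(I)>1\quad\Longrightarrow\quad w_t(X)\ge\beta .$$
If all widths lie in $[w_{\min},w_{\max}]$, then $\max\{w_{\min},1-w_{\max}\}$ is a blocking width, because the premise gives $w_t(X)>1-w(I)\ge0$. If all widths equal $1/k$ for an integer $k$, then 1 is a blocking width.

In **loss minimization**, every activity has a single instance and $W$ is an explicitly given nonnegative step function. We minimize $p(\overline X)$, where $\overline X$ is the set of instances outside the feasible schedule $X$.

Running times count arithmetic operations and comparisons.

**Theorem 2.1 (Bar-Noy et al. [1])**

(a) *Let $\alpha>0$, let $\beta$ be a blocking width, and let*
$$r=\frac{\min\{1,\alpha\beta\}}{1+\alpha}.$$
*Throughput can be approximated within $r$ in time $O(n\log n)$ for discrete input. For continuous input and $0<\varepsilon<1$, it can be approximated within $(1-\varepsilon)r$ in time $O(n^2/\varepsilon)$.*

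(b) *With the same running times, and the same factor $1-\varepsilon$ for continuous input, throughput can be approximated within $1/2$ on identical or unrelated machines, within $1/3$ if all widths are at most $1/2$, and within $1/5$ for arbitrary widths.*

(c) *Loss minimization, with one instance per activity, can be approximated within 4 in polynomial time.*

### 2.1 The Payment Scheme

Both algorithms have two phases. Every instance $I$ has an account $c(I)$, initially 0, and is either *open* or *closed*. A closed instance never reopens.

The first phase runs in rounds $j=1,\dots,m$. Let $U_j$ be the set of instances that are open at the start of round $j$. The round chooses *rates* $a_j(I)\ge0$, which are zero outside $U_j$, and an amount $\delta_j\ge0$. It adds $\delta_ja_j(I)$ to every account. It then *records* and closes one instance $I_j\in U_j$ whose account now equals its profit. Other instances may close as well.

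The second phase starts from a feasible schedule and tries $I_m,\dots,I_1$ in this order, adding each one that keeps the schedule feasible. The result is the output $S$.

The final accounts satisfy
$$c(X)=\sum_{j=1}^m\delta_j\,a_j(X)\ \text{ for every schedule }X,\qquad c(I_j)=p(I_j)\ \text{ for every }j. \tag{1}$$

## 3 Throughput Maximization

### 3.1 The Algorithm

Take $\varepsilon=0$ for discrete input. An instance is open as long as $c(I)<(1-\varepsilon)p(I)$. While open instances remain, round $j$ proceeds as follows.

1. Let $I_j$ be an open instance with the earliest end-time, and put $e_j=e(I_j)$.
2. Put $\delta_j=p(I_j)-c(I_j)$ and $a_j(I_j)=1$. Give every other open instance the rate
$$a_j(I)=\big[\mathcal A(I)=\mathcal A(I_j)\big]+\alpha\,w(I)\,\big[s(I)<e_j\big],$$
where a bracket is 1 if its condition holds and 0 otherwise.
3. Make the payments and record $I_j$.

The second phase starts from the empty schedule. Section 3.3 shows that $I_j$ always exists and that the first phase ends.

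**Proposition 3.1** *Every feasible schedule $X$ satisfies $p(S)\ge(1-\varepsilon)\,r\,p(X)$.*

**Proof:** Fix a round $j$. The open members of $X$ that start before $e_j$ end no earlier than $e_j$. They therefore share an instant just before $e_j$, and their total width is at most 1. Also, $X$ has at most one instance of $\mathcal A(I_j)$. Hence $a_j(X)\le1+\alpha$.

When $I_j$ is tried, the current schedule $S'$ consists of instances recorded after it, so $S'\subseteq U_j$. If $I_j$ is added, or if $S'$ contains an instance of $\mathcal A(I_j)$, then $a_j(S)\ge1$. Otherwise $I_j$ does not fit at some time $t<e_j$, and then $a_j(S)\ge\alpha\,w_t(S')\ge\alpha\beta$.

At the end all instances are closed, and $S$ consists of recorded instances. So (1) gives
$$(1-\varepsilon)\,p(X)\le c(X)\le(1+\alpha)\sum_j\delta_j,\qquad p(S)=c(S)\ge\min\{1,\alpha\beta\}\sum_j\delta_j.\qquad\Box$$

The proof is unchanged if every open instance of $\mathcal A(I_j)$ is given rate exactly 1. With $\varepsilon=0$, that variant is the unified algorithm of [1], so the bound holds for their algorithm too.

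### 3.2 Applications

We derive part (b) of the theorem from part (a).

**Identical machines.** Model $k$ machines by giving every instance width $1/k$. A feasible schedule has at most $k$ instances at any time. So, taking its instances in order of start-time, we can always assign the next one to a free machine. With $\alpha=\beta=1$ we get $r=1/2$.

If each activity has just one instance, then $a_j(X)\le1+(k-1)/k$ when $I_j\in X$, and $a_j(X)\le1$ otherwise. The factor then improves to $1/(2-1/k)$, so for $k=1$ the output is optimal.

**Unrelated machines.** Here every instance or window names its machine. As in [2], shift the time axes of the machines so that instances on different machines are disjoint. This leaves a single-machine problem, so the factor is again $1/2$.

**Bandwidth allocation.** Call an instance *narrow* if its width is at most $1/2$, and *wide* otherwise. On the narrow instances take $\beta=1/2$ and $\alpha=2$, which gives $r=1/3$. Two intersecting wide instances never fit together. So on the wide instances we may raise all widths to 1, which gives $r=1/2$. If $S_{\rm n}$ and $S_{\rm w}$ are the two outputs, then every feasible $X$ satisfies
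$$(1-\varepsilon)\,p(X)\le3p(S_{\rm n})+2p(S_{\rm w})\le5\max\{p(S_{\rm n}),p(S_{\rm w})\}.$$
We return the better output. Several unrelated channels reduce to one by scaling each to size 1 and shifting the time axes as above.

### 3.3 Implementation Issues

The accounts need not be stored. Suppose that $j\ge0$ rounds are complete. Since the open set only shrinks, $e_1\le\dots\le e_j$. Put $e_0=-\infty$ and $D_i=\delta_1+\dots+\delta_i$, with $D_0=0$. Let $y(\mathcal A)$ be the sum of the $\delta_i$ with $i\le j$ and $I_i\in\mathcal A$. These quantities take constant time per round to maintain.

**Lemma 3.2** *Let $I$ be an instance of window $T$, and let $i\le j$ be the largest index with $e_i\le s(I)$. Then $I$ is open if and only if*
$$y(\mathcal A(T))+\alpha\,w(T)\,(D_j-D_i)<(1-\varepsilon)\,p(T). \tag{2}$$

**Proof:** By the definition of the rates, the left side equals $c(I)$ if $I$ is open, and is at least $c(I)$ if $I$ is closed. $\Box$

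**Discrete input.** Scan the instances by end-time. For each one, find $i$ by binary search and test (2). If the instance is open, it is the next one to be recorded, since all instances scanned earlier are closed. Thus $m\le n$, and the first phase takes $O(n\log n)$ time.

**Time windows.** For each window $T$, keep the least index $i(T)\in\{0,\dots,j\}$ that satisfies (2). The left side of (2) is nonincreasing in $i$, so the open instances of $T$ are exactly those that start at or after $e_{i(T)}$. The earliest of them starts at $\max\{s(T),e_{i(T)}\}$. If this time lies outside $T$, or if no index satisfies (2), then $T$ has no open instance and we drop it. Comparing the remaining windows yields $I_{j+1}$.

For fixed $i$, the left side of (2) never decreases from one round to the next. Hence $i(T)$ only moves forward, and $m$ rounds take $O(n(m+1))$ time in total.

Whenever an instance of $T$ is recorded, every open instance of $T$ is paid more than $\varepsilon p(T)$. The $q$th instance recorded from $T$ was open when it was chosen, so
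$$(q-1)\,\varepsilon\, p(T)<(1-\varepsilon)\,p(T).$$
This gives $q<1/\varepsilon$. Thus $m\le n/\varepsilon$, and the first phase takes $O(n^2/\varepsilon)$ time.

**The second phase.** When $I_j$ is tried, no scheduled instance ends before $e_j$. So $I_j$ can be added exactly when its activity is unused and the scheduled instances starting before $e_j$ have total width at most $1-w(I_j)$. Keep those instances in a heap ordered by start-time, together with their total width, and remove them as $e_j$ decreases. At most $n$ instances are ever scheduled, so this takes $O(m+n\log n)$ time.

This completes the proof of parts (a) and (b).

## 4 Loss Minimization

Now an instance is open until it is recorded. While the open set $U_j$ is infeasible, round $j$ proceeds as follows.

1. Let $\Delta_j=\max_t\,\big(w_t(U_j)-W(t)\big)>0$, and let $t_j$ attain this maximum.
2. Give each open instance containing $t_j$ the rate $a_j(I)=\min\{w(I),\Delta_j\}$. All other rates are 0.
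3. Pay with the largest $\delta_j$ that keeps $c(I)\le p(I)$ for all $I$. Record an open instance $I_j$ for which equality holds.

Some rate is positive because $W(t_j)\ge0$, so step 3 is well defined. The second phase starts from the set of unrecorded instances, which is feasible. Each round closes an instance, so the running time is polynomial.

**Lemma 4.1** *For every round $j$ and every feasible schedule $X$, we have $a_j(\overline X)\ge\Delta_j$ and $a_j(\overline S)\le4\Delta_j$.*

**Proof:** The members of $U_j\setminus X$ that contain $t_j$ have total width at least $\Delta_j$. This remains true when each width is capped at $\Delta_j$, which proves the first inequality.

For the second, let $R$ be the set of members of $U_j\setminus S$ that contain $t_j$, so that $a_j(\overline S)=a_j(R)$. Each $I\in R$ was recorded in round $j$ or later, and was therefore rejected by a schedule contained in $S\cap U_j$. Hence $I$ contains a *witness* time $\tau=\tau(I)$ at which
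$$w_\tau(S\cap U_j)+w(I)>W(\tau)\ge w_\tau(U_j)-\Delta_j .$$
Since $R$ and $S\cap U_j$ are disjoint subsets of $U_j$, it follows that
$$w_{\tau(I)}(R\setminus\{I\})<\Delta_j. \tag{3}$$

Split $R$ into two parts, according to whether $\tau(I)\le t_j$ or $\tau(I)>t_j$. In a nonempty part, choose $I$ whose witness is nearest to $t_j$. Every other member of that part contains both $t_j$ and its own witness, and so contains $\tau(I)$. By (3), these other members have total rate less than $\Delta_j$. The rate of $I$ is at most $\Delta_j$. Each part therefore contributes at most $2\Delta_j$. $\Box$

All members of $\overline S$ are recorded, and $c\le p$ everywhere. By (1) and Lemma 4.1, every feasible $X$ satisfies
$$p(\overline S)=\sum_j\delta_j\,a_j(\overline S)\le4\sum_j\delta_j\,a_j(\overline X)=4c(\overline X)\le4p(\overline X).$$
This proves part (c) and completes the proof of Theorem 2.1.

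## References

[1] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber, A unified approach to approximating resource allocation and scheduling, *Journal of the ACM*, Vol. 48, pp. 1069–1090, 2001. Our comparisons and section numbers refer to the manuscript version.

[2] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber, Approximating the throughput of multiple machines in real-time scheduling, *Proc. 31st ACM Symposium on Theory of Computing*, pp. 622–631, 1999.

[3] R. Bar-Yehuda, K. Bendel, A. Freund, and D. Rawitz, Local ratio: a unified framework for approximation algorithms, *ACM Computing Surveys*, Vol. 36, pp. 422–463, 2004.

[4] R. Bar-Yehuda and S. Even, A local-ratio theorem for approximating the weighted vertex cover problem, *Annals of Discrete Mathematics*, Vol. 25, pp. 27–46, 1985.

[5] R. Bar-Yehuda and D. Rawitz, On the equivalence between the primal-dual schema and the local ratio technique, *SIAM Journal on Discrete Mathematics*, Vol. 19, pp. 762–797, 2005.

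[6] P. Berman and B. DasGupta, Multi-phase algorithms for throughput maximization for real-time scheduling, *Journal of Combinatorial Optimization*, Vol. 4, pp. 307–323, 2000.

[7] V. T. Chakaravarthy, S. Roy, and Y. Sabharwal, Distributed algorithms for scheduling on line and tree networks, arXiv:1205.1924, 2012.

[8] M. Cheung, J. Mestre, D. B. Shmoys, and J. Verschae, A primal-dual approximation algorithm for min-sum single-machine scheduling problems, arXiv:1612.03339, 2016.
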